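\documentclass[conference,10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Uplink-Limited Finite Field Multi-Way Relay Channel with Correlated Sources: When Entropies Determine the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The users of a multi-way relay channel (MWRC) communicate only through a relay. We study lossless delivery of correlated discrete memoryless sources over the finite field MWRC when each user holds an arbitrary subset of the sources and wants another. Feedback is allowed, and no downlink noise has more entropy than the uplink noise. We find all patterns of holdings and demands for which the joint entropies of the sources determine the optimal rate, measured in channel uses per source tuple. The only obstruction is a configuration of three sets, which we call a fork. For patterns with no fork, we give the optimal rate explicitly for every source distribution. This covers all nested patterns and all patterns with at most three sources. For each pattern with a fork and each $\epsilon>0$, we construct two source distributions with identical entropies whose optimal rates differ by a factor of at least $3/2-\epsilon$. The constant $3/2$ is best possible. For $r$ clusters that each exchange data internally, the supremum of this factor is $r$.
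\end{abstract}

\section{Introduction}

This paper concerns multi-way relay channels (MWRCs) that carry correlated data. Each user holds some of the sources and wants some others, and all communication passes through a relay. We seek the smallest number of channel uses per source tuple that satisfies every user. In the solved cases, this optimal rate depends on the sources only through their joint entropies, or equivalently through their \emph{I}-measure~\cite[Ch.~3]{yeung}. Our aim is to find exactly when a solution of that kind exists, and to give it whenever it does.

Earlier work on the finite field MWRC with correlated sources treats full data exchange, where everyone wants everything. Building on the capacity region in~\cite{ojk}, Ong, Timo and Johnson~\cite{otj} found the optimal rate for sources with an almost balanced \emph{I}-measure. Further classes of sources were solved in~\cite{oljk,ot}. Other demands, such as the clusters of G\"und\"uz et al.~\cite{gunduz}, lead to problems that are hard even if the relay is given all the sources. For such a central encoder, entropy formulas are known for a common demand~\cite{sgarro}, for complementary demands~\cite{www}, and for degraded side information~\cite{hb}. The closest negative result is due to Sun and Jafar~\cite{sunjafar}, who gave two instances with two receivers that have the same entropies and different optimal rates. To our knowledge, the boundary between these two behaviors was not known, either for the MWRC or for a central encoder.

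We locate this boundary for any numbers of users and sources. Unlike~\cite{otj}, we assume that the uplink is the weakest link, but we put no condition on the source distribution. The outcome is as follows. (i)~One combinatorial configuration, the fork, accounts for every failure of entropies to determine the rate. (ii)~When there is no fork, a single scheme is always optimal: the channel adds up random hashes of a nested family of sets of sources. (iii)~When there is a fork, the entropies can leave the rate uncertain by any factor below $3/2$. The same classification holds for a central encoder, that is, for index coding with correlated sources.

\section{Main Results}

\subsection{The Network Model}

\subsubsection{Sources and Demands}
Let $\J=\{1,\dotsc,J\}$, and let $W=(W_j:j\in\J)$ be random variables on finite alphabets. We take $m$ independent and identically distributed (i.i.d.) copies of $W$, and write $\mbf{W}_j$ for the $m$ copies of $W_j$. For $S\subseteq\J$, let $W_S=(W_j:j\in S)$.

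There are $L$ users. User $i$ holds $\mbf{W}_{A_i}$ and wants $\mbf{W}_{D_i}$, where $A_i,D_i\subseteq\J$ are disjoint. Every source is held by some user. A user is \emph{active} if $D_i\neq\varnothing$, and at least one user is active. We call the list of pairs $(A_i,D_i)$ the \emph{pattern}. The model of~\cite{otj} has $J=L$, $A_i=\{i\}$ and $D_i=\J\setminus\{i\}$.

\subsubsection{Channel}
Let $\F$ be a field with $q$ elements. All logarithms are to base $q$. The relay is node $0$, and one channel use is
\begin{align*}
\text{Uplink:}\quad & Y_0=X_1+\dotsb+X_L+N_0,\\
\text{Downlinks:}\quad & Y_i=X_0+N_i,\qquad 1\le i\le L,
\end{align*}
with addition in $\F$. The noises are i.i.d.\ over time, and independent of one another and of the sources. Throughout, the channel is \emph{uplink-limited}: $H(N_i)\le H(N_0)<1$ for all $i$. The noise distributions are otherwise arbitrary. We put $C\triangleq1-H(N_0)$.

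\subsubsection{Block Codes}
A code uses the channel $n$ times. Each symbol sent by a node is a function of the sources that it holds, if any, and of its past received symbols. User $i$ finally estimates $\mbf{W}_{D_i}$ from $\mbf{W}_{A_i}$ and $Y_i^n$.

\subsubsection{Achievable Rate}
A rate $\kappa$ is \emph{achievable} if there are codes with $m\to\infty$ and $n\le\kappa m$ for which the probability that any user errs tends to zero. The \emph{optimal rate} $\kappa^*(W)$ is the infimum of the achievable rates.

\subsection{Statement of Main Results}

Call $T\subseteq\J$ \emph{closed} if $A_i\subseteq T$ implies $D_i\subseteq T$ for every $i$. Intersections of closed sets are closed, so each $K\subseteq\J$ has a smallest closed superset $\cl{K}$. For $T\subseteq\J$, define
\begin{equation}
\phi(T)\triangleq\max\sum_{s=1}^{\ell}H\big(W_{\cl{K_s}}\,\big|\,W_{K_s}\big), \label{eq:phi}
\end{equation}
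where the maximum is over all $\ell\ge0$ and all chains
\[
K_1\subseteq\cl{K_1}\subseteq K_2\subseteq\cl{K_2}\subseteq\dotsb\subseteq\cl{K_\ell}\subseteq T .
\]
Let $\Phi\triangleq\phi(\J)$. Forks depend only on the pattern, and we postpone their definition to Section~\ref{sec:fork}.

\begin{theorem}\label{thm:main}
Fix a pattern and an uplink-limited finite field MWRC.
\begin{itemize}
\item[(a)] If the pattern has no fork, then every source $W$ has
\[
\kappa^*(W)=\Phi/C .
\]
\item[(b)] If the pattern has a fork, then for every $\epsilon>0$ there are sources $W$ and $W'$ with $H(W_S)=H(W'_S)$ for all $S\subseteq\J$, and
\[
\kappa^*(W)=1/C,\qquad \kappa^*(W')\ge(3/2-\epsilon)/C .
\]
\end{itemize}
\end{theorem}

The scheme behind part~(a) delivers to all users a hash of $\mbf{W}_S$, at some rate $r_S$, for each $S\subseteq\J$. It succeeds if
\begin{equation}
\sum_{S:\;S\subseteq\cl{K},\;S\nsubseteq K}r_S\;\ge\;H\big(W_{\cl{K}}\,\big|\,W_K\big) \label{eq:cover}
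\end{equation}
for every \emph{quasi-closed} set $K$ (see Section~\ref{sec:fork}). The main step is to meet these constraints with total rate $\Phi$.

\begin{theorem}\label{thm:tuple}
If the pattern has no fork, then for every source there are numbers $r_S\ge0$ such that
\begin{itemize}
\item[{[}$\mathsf{C1}${]}] \eqref{eq:cover} holds for all quasi-closed $K$, and
\item[{[}$\mathsf{C2}${]}] $\sum_S r_S=\Phi$.
\end{itemize}
\end{theorem}

To measure how much the entropies leave open, define the \emph{ambiguity} $\Gamma$ of a pattern as the supremum of $\kappa^*(W')/\kappa^*(W)$ over all pairs of sources with the same joint entropies and $\Phi>0$. Theorem~\ref{thm:main} says that either $\Gamma=1$ or $\Gamma\ge3/2$.

\begin{theorem}\label{thm:size}
Let the MWRC be uplink-limited, with $J=L$ and $A_i=\{i\}$.
\begin{itemize}
\item[(a)] If $L=4$, $D_1=D_2=\{4\}$, $D_3=\{1,2\}$ and $D_4=\varnothing$, then $\Gamma=3/2$.
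\item[(b)] If the users form $r\ge2$ disjoint clusters of size at least two, and each user wants the other sources of its cluster, then $\Gamma=r$.
\end{itemize}
\end{theorem}

\begin{remark}
In terms of the \emph{I}-measure $\mu^*$, the sum in~\eqref{eq:phi} is $\mu^*$ of the union of the disjoint regions $\tilde W_{\cl{K_s}}-\tilde W_{K_s}$. It is the analogue for correlated sources of the acyclic-subgraph bound in index coding~\cite{baryossef}. Closures were used in index coding in~\cite{blasiak}.
\end{remark}

\begin{remark}
For patterns with a fork, we do not compute $\kappa^*$ for every source. Theorem~\ref{thm:main} shows that no function of the joint entropies can do so.
\end{remark}

\section{Definition of Forks}\label{sec:fork}

\subsection{Quasi-Closed and Essential Sets}

The closure $\cl{K}$ is built from $K$ by repeatedly adding $D_i$ once $A_i$ is present. It consists of the sources that someone who holds $\mbf{W}_K$ can recover by running the users' decoders one after another. The next two notions are standard for closure systems; see~\cite{caspard}.

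\begin{definition}
A set $K$ is \emph{quasi-closed} if $K\neq\cl{K}$ and every $A\subseteq K$ satisfies $\cl{A}\subseteq K$ or $\cl{A}=\cl{K}$. A set is \emph{essential} if it is the closure of a quasi-closed set.
\end{definition}

Say that user $i$ \emph{leaves} $K$ if $A_i\subseteq K$ and $D_i\nsubseteq K$. Then $K$ is quasi-closed if and only if some user leaves it and every such user has $\cl{A_i}=\cl{K}$. For the ``if'' direction, consider the first step at which the construction of $\cl{A}$ goes outside $K$. In particular, every essential set equals $\cl{A_i}$ for some active user $i$.

\subsection{Forks}

\begin{definition}
A \emph{fork} is a triple $(K,B_1,B_2)$, with $K$ quasi-closed and $B_1,B_2$ essential, such that
\[
B_1\nsubseteq K,\qquad B_2\nsubseteq K,\qquad B_1\cap B_2\subseteq K .
\]
\end{definition}

Informally, a hash that serves the decoders of both $B_1$ and $B_2$ may involve only the sources in $B_1\cap B_2$. Such a hash is useless to someone who already holds $K$. Note that in a fork neither of $B_1,B_2$ contains the other.

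\begin{proposition}\label{prop:examples}
\begin{itemize}
\item[(a)] A pattern has no fork if it is \emph{nested}, meaning that the sets $\cl{A_i}$ of the active users are totally ordered by inclusion.
\item[(b)] A pattern with $J\le3$ has no fork, whatever the number of users.
\item[(c)] Let $J=L$ and $A_i=\{i\}$, and put $R_i=\cl{\{i\}}$. There is no fork if and only if the following holds for all active users $i,j$ with $i\notin R_j$ and $j\notin R_i$: no user wants $W_i$ or $W_j$, and $R_i\setminus\{i\}=R_j\setminus\{j\}$.
\end{itemize}
\end{proposition}

The proof is in Section~\ref{sec:examples}. For instance, let four users hold one source each. Suppose that users $1$ and $2$ want each other's sources, while users $3$ and $4$ want everything. This pattern is nested, and $\Phi$ is the larger of $\max_{j\in\{3,4\}}H(W|W_j)$ and
\[
\max_{i\in\{1,2\}}H(W_1,W_2|W_i)+\max_{j\in\{3,4\}}H(W|W_1,W_2,W_j).
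\]

\begin{remark}
Forks can be found in polynomial time. Given $A_i\subseteq T\subseteq\cl{A_i}$, enlarge $T$ as far as possible using only the users $j$ with $\cl{A_j}\subsetneq\cl{A_i}$. The result is the smallest quasi-closed set between $T$ and $\cl{A_i}$, unless it equals $\cl{A_i}$, in which case there is none. Running this with $T=A_i$ lists the essential sets. Running it with $T=A_i\cup(B_1\cap B_2)$ then tests for forks.
\end{remark}

\section{Proof of Theorem~\ref{thm:tuple}}

\subsection{From Two Essential Sets to Many}

\begin{lemma}\label{lem:helly}
Suppose that there is no fork, and let $K$ be quasi-closed. Then some element of $\cl{K}\setminus K$ belongs to every essential set that is not contained in $K$.
\end{lemma}

\begin{IEEEproof}
We make four observations about an arbitrary set $T$ that is not closed. The sets $B,B_1,B_2$ below are essential.

[$\mathsf{O1}$] \emph{There is a quasi-closed $K_0$ with $K_0=T\cap\cl{K_0}$.} Among the sets $\cl{A}$ with $A\subseteq T$ and $\cl{A}\nsubseteq T$, choose a minimal one, $B_0$. Put $K_0=T\cap B_0$, so that $\cl{K_0}=B_0\neq K_0$. If $A\subseteq K_0$ and $\cl{A}\neq B_0$, then minimality gives $\cl{A}\subseteq T\cap B_0=K_0$. So $K_0$ is quasi-closed. Note that $\cl{K_0}\setminus K_0\subseteq\cl{T}\setminus T$.

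[$\mathsf{O2}$] \emph{If $B\nsubseteq T$, then $B$ meets $\cl{T}\setminus T$.} The triple $(K_0,\cl{K_0},B)$ is not a fork, so $B$ meets $\cl{K_0}\setminus K_0$.

[$\mathsf{O3}$] \emph{If $B\nsubseteq\cl{T}$, then $B\supseteq\cl{T}\setminus T$.} Otherwise $T'=T\cup(B\cap\cl{T})$ is a proper subset of its closure $\cl{T}$. It does not contain $B$, yet $B$ misses $\cl{T}\setminus T'$. This contradicts $\mathsf{O2}$ for $T'$.

[$\mathsf{O4}$] \emph{If $B_1\nsubseteq T$ and $B_2\nsubseteq T$, then $B_1\cap B_2$ meets $\cl{T}\setminus T$.} If both sets lie in $\cl{K_0}$, then $B_1\cap B_2$ meets $\cl{K_0}\setminus K_0$, because $(K_0,B_1,B_2)$ is not a fork. Otherwise, say $B_2\nsubseteq\cl{K_0}$. Applied to $K_0$, $\mathsf{O3}$ shows that $B_2$ contains $\cl{K_0}\setminus K_0$, and $\mathsf{O2}$ shows that $B_1$ meets it.

Now consider the traces $B\cap(\cl{K}\setminus K)$ of the essential sets $B\nsubseteq K$. They are non-empty by $\mathsf{O2}$. Suppose that the traces of $B_1$ and $B_2$ are incomparable, and let $T=K\cup(\cl{K}\cap B_1\cap B_2)$. This is a proper subset of its closure $\cl{K}$, and it contains neither $B_1$ nor $B_2$. But $B_1\cap B_2$ misses $\cl{K}\setminus T$, contrary to $\mathsf{O4}$. So the traces are totally ordered, and any element of the smallest one will do.
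\end{IEEEproof}

\subsection{Choosing the Rates}\label{sec:rates}

The function $\phi$ is monotone under inclusion. Appending $K$ to a best chain inside $K$ gives
\begin{equation}
\phi(\cl{K})-\phi(K)\ge H\big(W_{\cl{K}}\,\big|\,W_K\big). \label{eq:step}
\end{equation}
For $0<t\le\Phi$, let $S_t$ be the intersection of all essential sets $B$ with $\phi(B)\ge t$, with $S_t=\J$ if there is none. The sets $S_t$ grow with $t$. Let $r_S$ be the length of the interval $\{t:S_t=S\}$. Then $\mathsf{C2}$ holds.

Let $K$ be quasi-closed and let $\phi(K)<t\le\phi(\cl{K})$. The set $\cl{K}$ takes part in the intersection, so $S_t\subseteq\cl{K}$. By monotonicity, no set that takes part is contained in $K$, so $S_t\nsubseteq K$ by Lemma~\ref{lem:helly}. Hence the left side of~\eqref{eq:cover} is at least $\phi(\cl{K})-\phi(K)$, and~\eqref{eq:step} gives $\mathsf{C1}$. Theorem~\ref{thm:tuple} follows. \hfill$\blacksquare$

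\subsection{Proof of Proposition~\ref{prop:examples}}\label{sec:examples}

(a) A fork needs two incomparable essential sets.

(b) In a fork, $B_1\cap B_2$ is closed and $K$ is not. So $B_1\setminus K$, $B_2\setminus K$ and $K\setminus(B_1\cap B_2)$ are disjoint and non-empty. If $J\le3$, they are singletons and $B_1\cap B_2=\varnothing$. One of $B_1,B_2$ is then a singleton. An essential singleton equals $\cl{\varnothing}$, which lies in every closed set. This contradicts $B_1\cap B_2=\varnothing$.

(c) The essential sets are exactly the $R_i$ with $i$ active, since $\{i\}$ is then quasi-closed.

Suppose that there is no fork, and take $i,j$ as in the statement. Applying $\mathsf{O3}$ to $\{i\}$ and to $\{j\}$ gives $R_i\setminus\{i\}=R_j\setminus\{j\}=R_i\cap R_j$. Suppose that user $u$ wants $W_i$. Then $u\notin\{i,j\}$, and $T=\{u\}\cup(R_i\cap R_j)$ contains neither $i$ nor $j$. So $T$ is not closed, and it contradicts $\mathsf{O4}$. The same argument applies to $W_j$.

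Conversely, suppose that the condition holds and that $(K,R_i,R_j)$ is a fork. Then $i,j\notin K$, and $K$ contains the closed set $G=R_i\cap R_j=R_i\setminus\{i\}$. Since $K$ is not closed, some active $u\in K$ has $R_u\nsubseteq K$. Thus $u\notin G$, and so $u\notin R_i$. Also $i\notin R_u$, because no user wants $W_i$. The condition now gives $R_u=G\cup\{u\}\subseteq K$, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Necessary Conditions}

\begin{lemma}\label{lem:converse}
Let $\kappa$ be achievable, for any pattern. Along a sequence of codes there are finite random variables $V$ such that $g(T)\triangleq I(\mbf{W}_T;V)/m$ satisfies $g(\J)\le\kappa C$ and
\begin{equation}
g(\cl{K})-g(K)\ge H\big(W_{\cl{K}}\,\big|\,W_K\big)-o(1) \label{eq:g}
\end{equation}
for all $K\subseteq\J$. Consequently, $\kappa^*\ge\Phi/C$.
\end{lemma}

\begin{IEEEproof}
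Take $V=(Y_0^n,N_1^n,\dotsc,N_L^n)$. Given the sources and the downlink noises, $Y_0^n$ and $N_0^n$ determine each other, even with feedback. Therefore
\[
I(\mbf{W};V)=H(Y_0^n|N_1^n,\dotsc,N_L^n)-nH(N_0)\le nC .
\]
The variable $V$ determines every $Y_i^n$, so Fano's inequality gives $H(\mbf{W}_{D_i}|\mbf{W}_{A_i},V)=o(m)$. Adding these bounds along the construction of $\cl{K}$ gives $H(\mbf{W}_{\cl{K}}|\mbf{W}_K,V)=o(m)$, which is~\eqref{eq:g}. Since $g$ is non-negative and monotone, summing~\eqref{eq:g} along a chain gives $\Phi\le\kappa C$.
\end{IEEEproof}

\subsection{Sufficient Conditions}

\subsubsection{Channel Coding}
We use the following known result~\cite{nazer,ojk}.

\begin{lemma}\label{lem:channel}
Let each user $i$ have a vector $u_i\in\F^k$, where $k\le n(C-\epsilon)$ and $\epsilon>0$ is fixed. In $n$ channel uses, all users can recover $u_1+\dotsb+u_L$ with maximal error probability tending to zero as $n\to\infty$.
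\end{lemma}

All nodes use one linear code that is reliable on each of the $L+1$ links. The relay decodes the sum and forwards it in the next sub-block. With many sub-blocks, the delay has negligible cost.

\subsubsection{Source Coding}
We combine random binning~\cite{cover} with one index for each set of sources, as in composite coding~\cite{composite}. The indices are additive, so that the channel can compute them.

\begin{lemma}\label{lem:ach}
For any pattern, if numbers $r_S\ge0$ satisfy~\eqref{eq:cover} for all quasi-closed $K$, then $\kappa^*\le\sum_Sr_S/C$.
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon>0$. For each non-empty $S$, let $k_S=\lceil m(r_S+3\epsilon)\rceil$. For $j\in S$, choose independent, uniformly random functions $f_{S,j}$ from the values of $\mbf{W}_j$ to $\F^{k_S}$. The \emph{hash} of $S$ is
\[
M_S=\sum_{j\in S}f_{S,j}(\mbf{W}_j).
\]
Each term is supplied by one user who holds that source. By Lemma~\ref{lem:channel}, all hashes can be delivered to all users at any rate above $\sum_S(r_S+3\epsilon)/C$.

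We use weak joint $\epsilon$-typicality~\cite[Sec.~15.2]{ct}. Let $\mathcal{E}$ be the event that either $\mbf{W}$ is atypical or, for some quasi-closed $K$, there is a typical tuple $\mbf{w}_{\cl{K}}$ such that
\begin{itemize}
\item $\mbf{w}_j=\mbf{W}_j$ if and only if $j\in K$, and
\item $\mbf{w}_{\cl{K}}$ yields the hash $M_S$ for every $S\subseteq\cl{K}$.
\end{itemize}
For typical $\mbf{W}$ and each $K$, there are at most $q^{m(H(W_{\cl{K}}|W_K)+2\epsilon)}$ candidates. For every $S\subseteq\cl{K}$ with $S\nsubseteq K$, a candidate matches $M_S$ with probability $q^{-k_S}$, independently over $S$. By~\eqref{eq:cover}, $\Pr(\mathcal{E})\to0$. Fix functions for which this holds.

We define a decoder $d_A$ for every $A\subseteq\J$, by induction on $|\cl{A}|$. Call a tuple $\mbf{w}_B$ on a closed set $B$ \emph{admissible} if it is typical, it yields $M_S$ for all $S\subseteq B$, and
\[
d_{A'}(\mbf{w}_{A'})=\mbf{w}_{\cl{A'}}\quad\text{whenever }\cl{A'}\subsetneq B .
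\]
Let $d_A(\mbf{w}_A)$ be the admissible tuple on $\cl{A}$ that extends $\mbf{w}_A$, if there is exactly one. Otherwise let it be a fixed default.

We claim that, outside $\mathcal{E}$, $d_A(\mbf{W}_A)=\mbf{W}_{\cl{A}}$ for all $A$. Let $B=\cl{A}$. By induction, $\mbf{W}_B$ is admissible. Suppose that a different admissible tuple $\mbf{w}_B$ also extends $\mbf{W}_A$, and let $K=\{j\in B:\mbf{w}_j=\mbf{W}_j\}$. Then $A\subseteq K\subsetneq B$, so $\cl{K}=B$. If $A'\subseteq K$ and $\cl{A'}\neq B$, then both tuples equal $d_{A'}(\mbf{W}_{A'})$ on $\cl{A'}$, and so $\cl{A'}\subseteq K$. Hence $K$ is quasi-closed and $\mathcal{E}$ occurs. This proves the claim.

User $i$ applies $d_{A_i}$ and obtains $\mbf{W}_{D_i}$. Finally, let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Theorem~\ref{thm:tuple} and Lemma~\ref{lem:ach} give $\kappa^*\le\Phi/C$. Lemma~\ref{lem:converse} gives the reverse inequality. \hfill$\blacksquare$

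\subsection{Mutual Information That Cannot Be Shared}

For part~(b), we need dependent variables that no short description can serve at the same time. The phenomenon goes back to G\'acs and K\"orner~\cite{gk}. The following quantitative form uses the duality between entropy inequalities and norm inequalities~\cite{carlen}. We write $\langle\cdot,\cdot\rangle$ for the dot product on $\F^k$.

\begin{lemma}\label{lem:twist}
Fix $r\ge2$, $1<p\le2$ and $\eta>0$. Let $U=(U_1,\dotsc,U_r)$, with $U_a=(\xi_a,Z_a)\in\F^k\times\F$, be uniform on the solutions of
\begin{equation}
Z_b-Z_a=\langle\xi_a,\xi_b\rangle\qquad\text{for all }a<b. \label{eq:twist}
\end{equation}
If $k$ is large enough, then for every $m$ and every finite random variable $V$ jointly distributed with $m$ i.i.d.\ copies $\mbf{U}$ of $U$,
\begin{equation}
\sum_{a=1}^rI(\mbf{U}_a;V)\le p\,\big[I(\mbf{U};V)+m\eta\big]. \label{eq:bl}
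\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\nu$ be the uniform distribution on $\F^k\times\F$, and let $P$ be the law of $U$. Norms are taken under uniform distributions, and $1/p+1/p'=1$. For a non-trivial additive character $\psi$ of $\F$, the density of $P$ with respect to $\nu^r$ is proportional to
\[
\rho=\sum_{\alpha}\prod_{a<b}\psi\big(\alpha_{ab}(Z_b-Z_a-\langle\xi_a,\xi_b\rangle)\big),
\]
where $\alpha$ ranges over $\F^{\binom r2}$. Take functions $f_a\ge0$ with $\|f_a\|_p=1$, and expand $\E_{\nu^r}[\rho\prod_af_a(U_a)]$. The term $\alpha=0$ equals $\prod_a\|f_a\|_1\le1$.

In any other term, choose $a<b$ with $\alpha_{ab}\neq0$ and fix the remaining $U_c$. Absorb the phases that depend only on $U_a$ into $f_a$, and those that depend only on $U_b$ into $f_b$. Averaging over $Z_a$ and $Z_b$ gives functions $F_a,F_b$ on $\F^k$ with $p$-norms at most one. The average over $\xi_a,\xi_b$ then has modulus
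\[
\big|\E\big[F_b(\xi_b)\hat F_a(\alpha_{ab}\xi_b)\big]\big|
\le\Big(q^{-k}\sum_{y}|\hat F_a(y)|^{p'}\Big)^{1/p'}
\]
by H\"older's inequality, where $\hat F_a(y)=\E[F_a(\xi)\psi(-\langle\xi,y\rangle)]$. By the Hausdorff--Young inequality, the sum over $y$ is at most $\|F_a\|_p^{p'}\le1$. Since $\|f_c\|_1\le1$ for the remaining $c$, the whole term has modulus at most $q^{-k/p'}$.

Put $\delta=q^{\binom r2-k/p'}$. The choice $f_a=1$ shows that $\E_{\nu^r}\rho\ge1-\delta$. Hence, for large $k$,
\[
\log\E_P\prod_af_a(U_a)\le\log\frac{1+\delta}{1-\delta}\le\eta .
\]
Let $Q$ be a distribution on the support of $P$, with marginals $Q_a$, and take $f_a=(Q_a/\nu)^{1/p}$. Jensen's inequality gives $\E_Q\log f\le D(Q\|P)+\log\E_Pf$ for $f=\prod_af_a$. Thus
\[
\sum_aD(Q_a\|\nu)\le p\,[D(Q\|P)+\eta].
\]
Take $Q=P_{U|V=v}$ and average over $v$. The average of $D(Q_a\|\nu)$ is at least $I(U_a;V)$, so~\eqref{eq:bl} holds for $m=1$.

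For general $m$, let $V_s=(V,U[1],\dotsc,U[s-1])$. Because the copies are independent, $I(\mbf{U};V)=\sum_sI(U[s];V_s)$ and $I(\mbf{U}_a;V)\le\sum_sI(U_a[s];V_s)$. Apply the case $m=1$ to each $s$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We first build a source $W$ for which one sum satisfies all users. We then relabel one symbol according to the users' side information. Relabelings of this kind appear in the two-receiver examples of~\cite{sunjafar}.

\subsubsection{Preparing the Fork}
Let $(K,B_1,B_2)$ be a fork. If some $B_a$ contains $\cl{K}$, replace it by $\cl{K}$; the triple remains a fork. For $a=1,2$, choose a quasi-closed $K_a$ with closure $B_a$, taking $K_a=K$ if $B_a=\cl{K}$. The family $\mathbb{K}=\{K,K_1,K_2\}$ has two or three members. Their closures are distinct, and no member contains the closure of any member.

It follows that
\begin{equation}
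T\cap T'\text{ is closed for distinct }T,T'\in\mathbb{K}. \label{eq:meet}
\end{equation}
To see this, let $G=\cl{T\cap T'}$. Since $T'$ is quasi-closed, $G\subseteq T'$ or $G=\cl{T'}$. In both cases $G\neq\cl{T}$. Since $T$ is quasi-closed, $G\subseteq T$. By symmetry, $G\subseteq T'$.

\subsubsection{The Two Sources}
Take independent uniform vectors $\xi_1,\xi_2\in\F^k$ and symbols $Z_T\in\F$, $T\in\mathbb{K}$. Let $W_j$ consist of
\begin{itemize}
\item $\xi_1$, if $j\notin B_2$;
\item $\xi_2$, if $j\notin B_1$;
\item $Z_T$, for each $T\in\mathbb{K}$ with $j\notin T$.
\end{itemize}
Define $W'_j$ in the same way, except that for $j\in B_2\setminus K$ the symbol $Z_K$ is replaced by $Z_K+\langle\xi_1,\xi_2\rangle$.

We check that $H(W_S)=H(W'_S)$. If $S$ misses $B_2\setminus K$, then $W_S=W'_S$. If $S\subseteq B_2$, then $W_S$ and $W'_S$ have the same law, because $Z_K+\langle\xi_1,\xi_2\rangle$ is uniform and independent of $\xi_1$, $\xi_2$ and the other symbols. In the remaining case, $S$ has an element outside $B_2$ and an element of $B_2\setminus K$. The latter lies outside $B_1$, since $B_1\cap B_2\subseteq K$. So $W_S$ and $W'_S$ both include $\xi_1$ and $\xi_2$, and they determine each other.

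For $T\in\mathbb{K}$, the symbol $Z_T$ is part of $W_{\cl{T}}$ and is independent of $W_T$. Hence
\begin{equation}
H(W'_{\cl{T}}|W'_T)=H(W_{\cl{T}}|W_T)\ge1. \label{eq:one}
\end{equation}

\subsubsection{The Rate of $W$}
Use Lemma~\ref{lem:channel} to give all users $\sum_{T\in\mathbb{K}}Z_T$ for each source tuple. A user who lacks $\xi_1$ has $A_i\subseteq B_2$. Then $D_i\subseteq B_2$, so it does not want $\xi_1$. The same holds for $\xi_2$. A user who lacks exactly one symbol $Z_T$ recovers it from the sum. A user who lacks both $Z_T$ and $Z_{T'}$ has $A_i\subseteq T\cap T'$, so by~\eqref{eq:meet} it wants neither. Thus $\kappa^*(W)\le1/C$. Equality follows from~\eqref{eq:one} and Lemma~\ref{lem:converse}.

\subsubsection{The Rate of $W'$}
Let $Z^\circ=(Z_T:T\neq K)$, and let
\[
U_1=(\xi_1,Z_K),\qquad U_2=(\xi_2,Z_K+\langle\xi_1,\xi_2\rangle).
\]
The pair $U=(U_1,U_2)$ has the law in Lemma~\ref{lem:twist}, and it is independent of $Z^\circ$. By construction, $W'_{B_a}$ is a function of $(U_a,Z^\circ)$, and it includes $U_a$. By~\eqref{eq:meet}, no other member of $\mathbb{K}$ contains $K$, so $W'_K$ includes $Z^\circ$. In particular, $W'$ and $(U,Z^\circ)$ determine each other.

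Let $\kappa$ be achievable for $W'$, and take $V$ and $g$ from Lemma~\ref{lem:converse}. Put $x=g(\J)\le\kappa C$ and $z=I(\mbf{Z}^\circ;V)/m$. We omit $o(1)$ terms. By~\eqref{eq:g} and~\eqref{eq:one},
\begin{equation}
x\ge g(\cl{K})\ge g(K)+1\ge z+1. \label{eq:xz}
\end{equation}
Likewise $g(B_a)\ge1$, so
\[
I(\mbf{U}_a;V,\mbf{Z}^\circ)=I(\mbf{U}_a;V|\mbf{Z}^\circ)\ge m(1-z).
\]
Also $I(\mbf{U};V,\mbf{Z}^\circ)=m(x-z)$. Lemma~\ref{lem:twist}, applied to $(V,\mbf{Z}^\circ)$, now gives $2(1-z)\le p(x-z+\eta)$. With~\eqref{eq:xz}, this yields
\[
2\le p(x+\eta)+(2-p)(x-1).
\]
Hence $\kappa C\ge2-p(1+\eta)/2$. This exceeds $3/2-\epsilon$ when $p$ is close to one, $\eta$ is small, and $k$ is chosen as in Lemma~\ref{lem:twist}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:size}}

\subsection{The Four-User Pattern}

The essential sets are $B_1=\{1,4\}$, $B_2=\{2,4\}$ and $\J$. The quasi-closed sets are
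\[
\{1\},\ \{2\},\ \{3\},\ \{3,4\},\ \{1,3,4\},\ \{2,3,4\}.
\]
So $(\{3,4\},B_1,B_2)$ is a fork, and $\Gamma\ge3/2$.

For the upper bound, take any source and assign weights to sets at each level $0<t\le\Phi$. If $t\le\min\{\phi(B_1),\phi(B_2)\}$, give weight $1/2$ to each of $\{4\}$, $B_1$ and $B_2$. Otherwise the essential sets with $\phi\ge t$ are totally ordered, and we give weight one to the smallest. Let $r_S$ be the integral over $t$ of the weight of $S$.

Let $K$ be quasi-closed with $\phi(K)<t\le\phi(\cl{K})$. In the first case, $K$ contains neither $B_1$ nor $B_2$, so it is one of the first four sets listed. For each of them, at least two of the three weighted sets count in~\eqref{eq:cover}. In the second case, the weighted set lies in $\cl{K}$ and not in $K$, so it counts. Thus~\eqref{eq:cover} follows from~\eqref{eq:step}, and $\sum_Sr_S\le3\Phi/2$. Lemmas~\ref{lem:converse} and~\ref{lem:ach} give $\Phi\le\kappa^*C\le3\Phi/2$, so $\Gamma\le3/2$. \hfill$\blacksquare$

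\subsection{Clusters}

For a cluster $G_a$, let $\Phi_a=\max_{i\in G_a}H(W_{G_a}|W_i)$. Each cluster on its own is a nested pattern. Serving the clusters in turn, we obtain from Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:converse} that
\[
\max_a\Phi_a\le\kappa^*C\le\sum_a\Phi_a .
\]
Hence $\Gamma\le r$.

Now take $U$ from Lemma~\ref{lem:twist}. In the source $W'$, one user of cluster $a$ holds $\xi_a$, and its other users hold $(\xi_a,Z_a)$. The source $W$ is the same, with every $Z_a$ replaced by $Z_1$.

Adding a constant to all the $Z_a$ preserves~\eqref{eq:twist}. So each $Z_a$ is uniform and independent of $(\xi_1,\dotsc,\xi_r)$. Moreover, $Z_a$ and $Z_b$ determine each other given $\xi_a$ and $\xi_b$. For both sources, the entropy of a set of users is therefore the entropy of the vectors $\xi_a$ that they hold, plus one if they hold any symbol $Z$.

For $W$, it suffices to send $Z_1$, so $\kappa^*(W)\le1/C$. For $W'$, \eqref{eq:g} gives $I(\mbf{U}_a;V)\ge m(1-o(1))$ for every $a$. Then~\eqref{eq:bl} gives $\kappa^*(W')C\ge r/p-\eta$. Letting $p\to1$ and $\eta\to0$ shows that $\Gamma\ge r$. \hfill$\blacksquare$

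\begin{remark}
The channel enters the proofs only through Lemmas~\ref{lem:converse} and~\ref{lem:channel}, so the theorems hold in two further settings. The first is a central encoder that knows all the sources and broadcasts noiselessly; take $C=1$ and let $V$ be its message. The second is a finite field MWRC, not necessarily uplink-limited, whose downlink noises share one distribution and whose users do not use feedback. There, take $V=Y_1^n$ and $C=1-\max\{H(N_0),H(N_1)\}>0$, noting that $(\mbf{W},Y_i^n)$ has the same law for every $i$. We leave open the classification for other channels in which a downlink is the weakest link.
\end{remark}

\begin{thebibliography}{19}

\bibitem{yeung} R.~W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.

\bibitem{ojk} L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``The capacity region of multiway relay channels over finite fields with full data exchange,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

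\bibitem{otj} L.~Ong, R.~Timo, and S.~J. Johnson, ``The finite field multi-way relay channel with correlated sources: Beyond three users,'' arXiv:1205.5603, 2012.

\bibitem{oljk} L.~Ong, G.~Lechner, S.~J. Johnson, and C.~M. Kellett, ``The three-user finite-field multi-way relay channel with correlated sources,'' arXiv:1201.1684, 2012.

\bibitem{ot} L.~Ong and R.~Timo, ``A multiway relay channel with balanced sources,'' arXiv:1605.09493, 2016.

\bibitem{gunduz} D.~G\"und\"uz, A.~Yener, A.~Goldsmith, and H.~V. Poor, ``The multiway relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{sgarro} A.~Sgarro, ``Source coding with side information at several decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, 1977.

\bibitem{www} A.~D. Wyner, J.~K. Wolf, and F.~M.~J. Willems, ``Communicating via a processing broadcast satellite,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

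\bibitem{hb} C.~Heegard and T.~Berger, ``Rate distortion when side information may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.

\bibitem{sunjafar} H.~Sun and S.~A. Jafar, ``On the capacity of computation broadcast,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{baryossef} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{blasiak} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{caspard} N.~Caspard and B.~Monjardet, ``The lattices of closure systems, closure operators, and implicational systems on a finite set: A survey,'' \emph{Discrete Appl. Math.}, vol.~127, 2003.

\bibitem{nazer} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

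\bibitem{cover} T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.

\bibitem{composite} F.~Arbabjolfaei, B.~Bandemer, Y.-H. Kim, E.~\c{S}a\c{s}o\u{g}lu, and L.~Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{gk} P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, 1973.

\bibitem{carlen} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.

\end{thebibliography}

\end{document}
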